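# Instance-optimal sampling from Dickman perpetuities with bounded black-box increments in any dimension

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Some distributions are most easily described as the limit of a Markov chain. Coupling from the past (CFTP), due to Propp and Wilson [18] and extended to unbounded spaces by Kendall [16], turns such a description into an **exact** sample after finitely many steps. Fawzi [12] applied it to the Dickman distribution, the solution of $X\stackrel{\mathcal L}{=}U(X+1)$ with $U$ uniform, and proved that fewer than $2.32$ steps into the past suffice on average (see also [10]). This paper asks how many steps are really needed. We study the more general equation

$$X\stackrel{\mathcal L}{=}U^{1/\theta}(X+W)\qquad\text{in }\mathbb R^d,\tag{1}$$

where $\theta>0$ and $U,X,W$ are independent. The law $\sigma$ of $W$ is carried by the unit ball, its support spans $\mathbb R^d$, and it is available only through independent draws. One step uses one draw.

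For $d=1$ and $W=1$ these are the Vervaat perpetuities. They were sampled exactly by Devroye [9], by Fill and Huber [13], and by Cloud and Huber [6], who need $O(\theta\ln\theta)$ steps for large $\theta$. Blanchet and Sigman [3] treat other scalar perpetuities in finite expected time. Chi [5] and Dassios, Qu and Lim [7] give scalar methods that avoid CFTP, and [7] allows random $W$. When $\sigma$ lives on the sphere, (1) defines the multivariate Dickman distribution of Bhattacharjee and Molchanov [2], recently extended in [17]. The closest work to ours is that of Grabchak and Zhang [14], whose methods are exact for an explicitly given $\sigma$ with finite support and approximate otherwise. To our knowledge, none of these works compares its cost with that of all other exact samplers.

Let $\mathrm{opt}=\mathrm{opt}(\sigma)$ be the least expected number of draws that an exact sampler can use on $\sigma$. The sampler may be designed for this particular $\sigma$, but it must remain correct on the other laws. We construct one algorithm, knowing nothing about $\sigma$, whose number of draws $T$ has the following properties.

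- **It is optimal up to a universal factor on every law, in every dimension.** For $\theta=1$ we have $\mathbb E\{T\}\le 11\,\mathrm{opt}+15$. For general $\theta$ the additive term is $7+4\theta\ln(6\lceil\theta\rceil)$.
- **Its leading constant is optimal on hard laws.** We have $\mathbb E\{T\}\le \mathrm{opt}+C_\theta\sqrt{d\,\mathrm{opt}\,\ln(2\,\mathrm{opt})}$. So for fixed $\theta$ the ratio tends to $1$ whenever $\mathrm{opt}/(d\ln 2d)\to\infty$. We also give a formula for $\mathrm{opt}$ with this accuracy.
- **It uses $d+O(\ln d)$ draws on well-spread laws**, such as the uniform law on the sphere, for fixed $\theta$. Every exact sampler needs at least $d$.

We make no claim of optimality as $\theta\to\infty$. As a first step we treat the classical Dickman distribution. There, with the dominating chain and the step count of [12], we lower $2.32$ to $1.88$.

## 2 Preliminaries

### 2.1 Notations

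We write $|x|$ for the Euclidean norm, $\Delta_x$ for the point mass at $x$, $a\wedge b=\min(a,b)$ and $m=\lceil\theta\rceil$. A uniform means a uniform random variable on $[0,1]$. The letter $C_\theta$ denotes a constant that depends only on $\theta$ and may change from line to line.

The *width* of a finite or infinite family of vectors is

$$w(x_1,x_2,\dots)=\inf_{|u|=1}\sup_k|\langle u,x_k\rangle|.$$

It is the inradius of the convex hull of the $\pm x_k$, and it is positive exactly when the family spans $\mathbb R^d$.

We identify a basis $x_1,\dots,x_d$ with the matrix $M$ having these columns. Let $r_1,\dots,r_d$ be the rows of $M^{-1}$ and let $\rho(M)=\max_j|r_j|$. Every unit vector $u$ satisfies $1=\sum_j\langle r_j,u\rangle\langle u,x_j\rangle$, so

$$w(x_1,\dots,x_d)\ge\frac1{d\,\rho(M)}.\tag{2}$$

### 2.2 Sampling

As in [12], we compute with exact real numbers and have a source of independent uniforms. Arithmetic, comparisons, integer parts, $\exp$ and $\ln$ each count as one operation.

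Fix $d$ and $\theta$. A law $\sigma$ on the closed unit ball is *admissible* if its support spans $\mathbb R^d$. Let $\pi_\sigma$ be the law solving (1).

**Definition 1.** An *exact sampler* is a measurable randomized procedure that requests independent draws $W_1,W_2,\dots$ from $\sigma$ and, for every admissible $\sigma$, stops almost surely with an output of law $\pi_\sigma$. We let $\mathrm{opt}(\sigma)$ be the infimum, over all exact samplers, of the expected number of draws on $\sigma$.

The definition puts no limit on computation between draws. Comparing one algorithm with $\mathrm{opt}(\sigma)$ for every $\sigma$ is instance optimality in the sense of [11].

### 2.3 The stochastic equation

Iterating (1) shows that $\pi_\sigma$ is the law of $\sum_{k\ge1}(U_1\cdots U_k)^{1/\theta}W_k$. The coefficients are the points of a Poisson process of intensity $\theta\,ds/s$ on $(0,1)$. Hence

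$$\mathbb E\{e^{i\langle z,X\rangle}\}=\exp\Big(\theta\int\!\!\int_0^1(e^{is\langle z,x\rangle}-1)\frac{ds}s\,\sigma(dx)\Big).\tag{3}$$

Let $G_\beta$ denote the scalar solution with $W=1$ and parameter $\beta$. We use three standard facts.

- **(P1)** If $\sigma=(1-\delta)\sigma_0+\delta\Delta_u$, then $X\stackrel{\mathcal L}{=}X_0+G_{\delta\theta}\,u$ with independent terms, where $X_0$ solves (1) for the parameter $(1-\delta)\theta$ and the law $\sigma_0$. This follows from (3).
- **(P2)** $\mathbb P\{G_\beta\le s\}\le s^\beta$. If $\beta\le1$, every interval of length $s$ has probability at most $s^\beta$. Both bounds hold for $U^{1/\beta}$, and they pass to $U^{1/\beta}(1+G_\beta)$ by conditioning on the second factor.
- **(P3)** $\mathbb P\{G_\beta\ge y\}\le e^{3\beta/2-y}$, because $\ln\mathbb E\{e^{G_\beta}\}=\beta\int_0^1\frac{e^s-1}s\,ds\le3\beta/2$.

### 2.4 Problems to face

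For $d\ge2$, the uniform in (1) moves the state along a line only. We therefore look for coalescence in $d$ well-chosen steps together. Since $\sigma$ is unknown and may be almost carried by a hyperplane, the draws must tell us which steps to choose.

For the lower bounds, the difficulty is that a competing sampler need not run the chain at all. We will use only the fact that it is also correct on other laws that could have produced the same draws.

## 3 The procedure for the Dickman distribution

In this section $d=\theta=1$ and $W=1$.

### 3.1 Domination

We recall the dominating chain of [12], with the index counting steps into the past. Let $Z_0$ be Poisson with mean $1$, and let $(Z_k)$ be the Markov chain with

$$\mathbb P\{Z_k=j\mid Z_{k-1}=i\}=i!\Big(\frac1{(j+1)!}-\frac1{(j+2)!}\Big),\qquad j\ge\max(i-1,0).$$

By inversion, a transition takes a bounded expected number of operations. Let $D_k$ be $Z_k$ plus an independent uniform, and put $U_k=D_{k-1}/(Z_k+2)$.

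**Lemma 1** ([12]). *Each $D_n$ has the law of $D_0$. Each $U_k$ is uniform and independent of $(D_k,D_{k+1},\dots)$, so $U_1,\dots,U_n,D_n$ are independent. Moreover $D_{k-1}\ge U_k(1+D_k)$, and therefore*

$$D_n\ge U_{n+1}+U_{n+1}U_{n+2}+\cdots.$$

*Proof.* The transition probability equals $i!/(j!\,(j+2))$. A path $z_0,\dots,z_n$ thus has probability

$$\frac{e^{-1}}{z_n!}\prod_{k=1}^n\frac{\mathbb I_{z_{k-1}\le z_k+1}}{z_k+2}.$$

So $Z_n$ is Poisson and, given $D_k,\dots,D_n$, the variable $D_{k-1}$ is uniform on $[0,Z_k+2]$. The inequality is $Z_k+2\ge1+D_k$. □

### 3.2 Coalescence

The variable $X=U_2+U_2U_3+\cdots$ has the Dickman distribution. Put $P_n=U_2\cdots U_n$, with $P_1=1$. After $n\ge1$ steps we know that $X$ lies between

$$X_n^-=\sum_{k=2}^nP_k\qquad\text{and}\qquad X_n^+=X_n^-+P_nD_n,$$

and Lemma 1 gives $X_n^+\le X_1^+=D_1$.

We ask for coalescence in the last update only. Let $Y_1=D_0$, and let $Y_{i+1}$ be $Y_i$ times a new uniform. Given $(D_1,D_2,\dots)$, the $Y_i$ form a Poisson process of intensity $ds/s$ on $(0,Z_1+2)$. For $0\le x\le D_1$, let $\phi(x)$ be the largest $Y_i$ not exceeding $1+x$. Under this conditioning $\phi(x)$ is uniform on $[0,1+x]$. So $\phi(X)$ has the Dickman distribution, and it is known as soon as $\phi(X_n^-)=\phi(X_n^+)$. Using a lower bound on the chain to help coalescence is an idea of Cloud and Huber [6].

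### 3.3 The algorithm

- Generate $D_0$ and set $Y=D_0$. If $Y\le1$, return $Y$.
- For $n=1,2,\dots$, generate $D_n$ and update $X_n^\pm$. While $Y>1+X_n^+$, multiply $Y$ by a new uniform. If then $Y\le1+X_n^-$, return $Y$.

**Theorem 1.** *The output has the Dickman distribution, and the expected number of steps into the past is less than $1.88$.*

*Proof.* Any returned value equals $\phi(X)$, so it remains to bound the number of steps $T$. We have $\mathbb P\{T>0\}=1-1/e$, and for $n\ge1$,

$$\mathbb P\{T>n\}\le\mathbb P\{\phi(X_n^+)>1+X_n^-\}=\mathbb E\Big\{\frac{P_nD_n}{1+X_n^+}\Big\}.$$

For $n=1$ this is $\mathbb E\{D_0/(1+D_0)\}$. For $n\ge2$ we use $X_n^+\ge P_n(1+D_n)$, the independence of $P_n$ and $D_n$, and the fact that the densities of $P_2,P_3,\dots$ add up to $1/s$. These terms sum to at most

$$\mathbb E\Big\{\int_0^1\frac{D_0\,ds}{1+s(1+D_0)}\Big\}=\mathbb E\Big\{\frac{D_0\ln(2+D_0)}{1+D_0}\Big\}.$$

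Hence $\mathbb E\{T\}\le1-1/e+\mathbb E\{f(D_0)\}$, where $f(x)=\frac x{1+x}(1+\ln(2+x))$. The function $f$ is increasing. It is concave because $f''(x)\le-\frac2{(1+x)^3}+\frac2{(1+x)^2(2+x)}<0$.

Apply Jensen's inequality on the events $Z_0=0$, $Z_0=1$ and $Z_0\ge2$. The conditional means of $D_0$ are $0.5$, $1.5$ and $\frac{3/2-2/e}{1-2/e}<2.9$. Since $f(0.5)<0.639$, $f(1.5)<1.352$ and $f(2.9)<1.926$,

$$\mathbb E\{T\}<1-\frac1e+\frac{0.639+1.352}e+1.926\Big(1-\frac2e\Big)<1.88.\qquad\square$$

## 4 A general method

We now take any $d$, any $\theta>0$ and any admissible $\sigma$.

### 4.1 A sum of segments

Let $N$ be Poisson with mean $\theta$. The *weights* $h_1\ge h_2\ge\cdots$ consist of $N$ ones, followed by the points of an independent Poisson process of intensity $\theta\,ds/s$ on $(0,1)$. Put $g_k=h_kW_k$, and let $\xi_1,\xi_2,\dots$ be independent uniforms. The next lemma comes from Khinchine's representation of a monotone density as a mixture of uniform densities (see [8]).

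**Lemma 2.** *The vector $X=\sum_k\xi_kg_k$ has law $\pi_\sigma$.*

*Proof.* By the marking and mapping theorems, the products $\xi_kh_k$ form a Poisson process with independent marks $W_k$. Its intensity at $s\in(0,1)$ is $\theta+\int_s^1\theta h^{-2}dh=\theta/s$. □

Write $w_n=w(W_1,\dots,W_n)$ and $\omega=w(g_1,g_2,\dots)$. The cost of sampling will be expressed through

$$L(\sigma)=\theta\,\mathbb E\Big\{\ln\frac1\omega\Big\},\qquad K(\sigma)=\mathbb E\Big\{\min_{n\ge1}\Big(n+\theta\ln\frac1{w_n}\Big)\Big\}.$$

### 4.2 Domination

Take $m$ independent copies $(D^i_k,U^i_k)_k$ of the chain of Section 3.1, and put $P^i_k=(U^i_1\cdots U^i_k)^{m/\theta}$ for $k\ge1$. Each sequence is a Poisson process of intensity $(\theta/m)\,ds/s$. We merge them in decreasing order to obtain $h_{N+1},h_{N+2},\dots$.

For $n\ge N$, let $k_i=k_i(n)$ be the index of the first point of copy $i$ that is not among $h_1,\dots,h_n$. Copy $i$ is simulated only up to this index. Since $m/\theta\ge1$, Lemma 1 gives

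$$\sum_{k>n}h_k\le b_n:=\sum_{i=1}^mP^i_{k_i}(1+D^i_{k_i}).\tag{4}$$

Let $\mathcal F_n$ be generated by $N$, by $W_1,\dots,W_n$ and by the $U^i_k$ with $k\le k_i(n)$. The event that $k_i(n)=a_i$ for all $i$ depends only on $N$ and on the $U_k^i$ with $k\le a_i$. By Lemma 1, each $D^i_{k_i}$ therefore has conditional mean $3/2$ given $\mathcal F_n$. As $P^i_{k_i}\le h_n$, we get for $n\ge1$

$$\mathbb E\{b_n\mid\mathcal F_n\}\le\tfrac52\,m\,h_n\qquad\text{on }\{n\ge N\}.\tag{5}$$

### 4.3 Coalescence

Suppose that $g_1,\dots,g_n$ span $\mathbb R^d$. A basis chosen among them is *reduced* if, in this basis, every coordinate of every $g_k$ with $k\le n$ has absolute value at most $2$. This is the approximate barycentric spanner of Awerbuch and Kleinberg [1], and it is found by their exchange argument.

First choose $d$ vectors greedily, each as far as possible from the span of the previous ones. In the resulting Gram–Schmidt frame, the $j$-th coordinate of any $g_k$ is bounded by the $j$-th of these distances. By Hadamard's inequality, the absolute determinant is then within a factor $d^{d/2}$ of the largest possible. Next, while some $g_k$ has a coordinate of absolute value above $2$, exchange it with the corresponding basis vector. Each exchange at least doubles the absolute determinant. The whole computation takes $O(nd^3\ln2d)$ operations.

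Let $M=(g_k)_{k\in I}$ be a basis chosen without looking at the $\xi_k$. Then

$$X=M(y+\xi_I),\qquad\text{where } y=M^{-1}\sum_{k\notin I}\xi_kg_k,\tag{6}$$

and $\xi_I$ is uniform on $[0,1]^d$ and independent of $(M,y)$.

We apply Wilson's multishift coupler [19] in each coordinate. If $V$ is uniform on $[0,1]^d$, then for fixed $y$ the vector $V+\lceil y-V\rceil$ is uniform on $y+[0,1]^d$. This vector is locally constant in $y$, so a good enclosure of $y$ determines it. Refining an enclosure until a decision is forced is the principle of the series method [8]; it is used for multivariate diffusions in [4].

### 4.4 The algorithm

1. Generate $N$. For $n=1,2,\dots$, generate $h_n$ and draw $W_n$. If $n\ge N$ and $g_1,\dots,g_n$ span $\mathbb R^d$, compute a reduced basis $M$. Leave the loop as soon as $\rho(M)h_n\le2$.
2. Call this time $\tau$. Keep $M$, its index set $I$ and $\rho=\rho(M)$ fixed from now on. Generate $V$ uniform on $[0,1]^d$.
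3. For $n=\tau,\tau+1,\dots$, compute
$$y^{(n)}=M^{-1}\sum_{k\le n,\,k\notin I}\xi_kg_k.$$
If every coordinate of $y^{(n)}-V$ is at distance more than $\rho b_n$ from $\mathbb Z$, return $M(V+\lceil y^{(n)}-V\rceil)$. Otherwise generate $h_{n+1}$ and draw $W_{n+1}$.

**Theorem 2.** *The algorithm is an exact sampler. For every admissible $\sigma$, its number of draws $T$ satisfies*

$$\mathbb E\{T\}\le L(\sigma)+2+\theta\ln(74dm),\qquad\text{and}\qquad L(\sigma)\le K(\sigma)<\infty.$$

*Its expected number of operations is bounded by a fixed polynomial in $d$, $\theta$ and $K(\sigma)$.*

*Proof.* By (4), each coordinate of $y-y^{(n)}$ has absolute value at most $\rho b_n$. So any returned value equals $M(V+\lceil y-V\rceil)$. By (6) and Lemma 2, this vector has law $\pi_\sigma$. Termination and the bounds are proved in the next subsection. □

### 4.5 Analysis of running time

Put $\gamma_k=\theta\ln(1/h_k)$ and $N(s)=\#\{k:\gamma_k\le s\}$. Then $N(s)-N$ is a Poisson process of rate $1$, and the point $\gamma_k$ carries the mark $W_k$. Put $\Lambda=\theta\ln(1/\omega)\ge0$, so that $L=\mathbb E\{\Lambda\}$.

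**Lemma 3.** *$\Lambda$ is a stopping time of the marked process. We have $L\le K<\infty$, and $\mathbb E\{(\Lambda-s)^+\}\le K\,\mathbb P\{\Lambda>s\}$ for all $s\ge0$.*

*Proof.* We have $|g_k|\le h_k$ and $h_k\to0$. Therefore $\omega\ge e^{-s/\theta}$ holds exactly when the $g_k$ with $\gamma_k\le s$ already have width at least $e^{-s/\theta}$. This is the stopping time property.

Choose $d$ linearly independent points in the support of $\sigma$. Take neighbourhoods of them so small that any choice of one point in each has width at least some $\varepsilon>0$. The time needed to hit all these neighbourhoods has finite mean, so $K<\infty$.

Let $\nu$ attain the minimum in the definition of $K$. Since $\omega\ge h_\nu w_\nu$, we have $\Lambda\le\gamma_\nu+\theta\ln(1/w_\nu)$. The index $\nu$ is independent of the weights and $\mathbb E\{\gamma_n\}\le n$, so $L\le K$. The same argument, applied to the points after time $s$, bounds $\Lambda-s$ by a nonnegative variable of mean $K$ that is independent of $\{\Lambda>s\}$. □

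**The first loop.** Let $n=N(\Lambda)+1$. Then $n>N$ and $h_n<\omega$, and $g_1,\dots,g_n$ have width $\omega$. If $r$ is a row of the inverse of a reduced basis at this time, then

$$|r|\,\omega\le\max_{k\le n}|\langle r,g_k\rangle|\le2.$$

So the test succeeds, and $\tau\le N(\Lambda)+1$. Optional stopping gives

$$\mathbb E\{\tau\}\le1+\theta+L.$$

**The second loop.** Given everything except $V$, the test at time $n\ge\tau$ fails with probability at most $\min(1,2d\rho b_n)$, and $\rho\le2/h_\tau$. Using (5) and the concavity of $x\mapsto\min(1,x)$,

$$\mathbb E\{T-\tau\}\le\mathbb E\Big\{\sum_{n\ge\tau}\min\Big(1,10dm\,\frac{h_n}{h_\tau}\Big)\Big\}.$$

Since $\tau\ge N$ is a stopping time, the ratios $h_n/h_\tau$ with $n>\tau$ form a Poisson process of intensity $\theta\,ds/s$ on $(0,1)$. The right side is therefore $1+\theta(1+\ln(10dm))$. Adding the two loops and using $10e^2<74$ gives the bound on $\mathbb E\{T\}$.

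**Operations.** Their expected number is $O\big(d^3\ln(2d)\,\mathbb E\{\tau^2\}+(d^2+m)\mathbb E\{T\}\big)$. Integrating the last inequality of Lemma 3 over $s$ gives $\mathbb E\{\Lambda^2\}\le2K^2$. Wald's second identity gives $\mathbb E\{(N(\Lambda)-N-\Lambda)^2\}=L$. Hence $\mathbb E\{\tau^2\}=O((K+\theta)^2)$, which completes the proof of Theorem 2.

## 5 Optimality

In this section we fix an arbitrary exact sampler, with number of draws $T'$ and output $X'$. Draws that are possible under one law are also possible under others, and the sampler must be right for all of them. This kind of argument is familiar from Bernoulli factories [15].

### 5.1 The width of the draws

We first show that a sampler can rarely stop while its draws lie in a thin slab. For a list $x=(x_1,\dots,x_n)$ in the unit ball, feed the list to the sampler in a uniformly random order. Let $\mu_x(B)$ be the probability that it stops after exactly $n$ draws with an output in $B$, and let $q(x)=\mu_x(\mathbb R^d)$.

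**Lemma 4.** *The sampler almost surely makes at least one draw. For $n\ge1$,*

$$q(x)\le3(3m)^{\theta/2}(2e)^n\,w(x)^{\theta/4}.$$

*Proof.* Let $\sigma_x=\frac1n\sum_i\Delta_{x_i}$, and let $\sigma'\ge c\,\sigma_x$ be admissible. A draw from $\sigma'$ can be produced so that each label $i$ is selected with probability $c/n$. Counting only the runs whose first $n$ labels form a permutation,

$$\pi_{\sigma'}(B)\ge n!\,(c/n)^n\mu_x(B)\ge(c/e)^n\mu_x(B).$$

For closed $B$ this remains true when $\sigma'$ is not admissible. Indeed, mix $\sigma'$ with a fraction $\eta$ of the uniform law on the standard basis. By (3), the resulting solutions converge weakly to $\pi_{\sigma'}$ as $\eta\to0$, and the portmanteau theorem applies.

In the same way, the probability of stopping without a draw, with an output in a closed set $B$, is at most $\pi_{\sigma'}(B)$ for every $\sigma'$. The laws $\Delta_u$ and $\Delta_{-u}$, for a unit vector $u$, show that this probability vanishes on two closed half-spaces that cover $\mathbb R^d$. This proves the first claim.

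Now take $\varepsilon\in(0,1]$ with $\varepsilon\ge w(x)$, and a unit vector $u$ with $|\langle u,x_i\rangle|\le\varepsilon$ for all $i$. Put $y=\frac\theta2(3+\ln\frac1\varepsilon)$. Under $\pi_{\sigma_x}$ we have $|\langle u,X\rangle|\le\varepsilon G_\theta$, so by (P3)

$$\pi_{\sigma_x}\{z:|\langle u,z\rangle|\ge\varepsilon y\}\le\varepsilon^{\theta/2}.$$

For $\sigma'=\frac12(\sigma_x+\Delta_u)$, fact (P1) gives $\langle u,X\rangle\ge G-\varepsilon G'$, where $G$ and $G'$ are copies of $G_{\theta/2}$. By (P2) and (P3),

$$\pi_{\sigma'}\{z:|\langle u,z\rangle|\le\varepsilon y\}\le\mathbb P\{G'\ge y\}+\mathbb P\{G\le2\varepsilon y\}\le\varepsilon^{\theta/2}+(2\varepsilon y)^{\theta/2}.$$

Since $(3+s)e^{-s/2}\le3$ for $s\ge0$, we have $2\varepsilon y\le3\theta\sqrt\varepsilon$. The two closed sets cover $\mathbb R^d$, and we may take $c=1/2$ for both laws. So $q(x)\le3(3m)^{\theta/2}(2e)^n\varepsilon^{\theta/4}$. Let $\varepsilon$ decrease to $w(x)$. □

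Let $\zeta\ge d$ be the first $n$ for which $W_1,\dots,W_n$ span $\mathbb R^d$.

**Lemma 5.** *For every admissible $\sigma$, we have $T'\ge\zeta$ almost surely, and*

$$K(\sigma)\le10.55\,\mathbb E\{T'\}+4.4+2\theta\ln(3m).$$

*Proof.* By exchangeability, every symmetric function $F\ge0$ of $(W_1,\dots,W_n)$ satisfies $\mathbb E\{F\,\mathbb I_{T'=n}\}=\mathbb E\{F\,q(W_1,\dots,W_n)\}$. With $F=\mathbb I_{w_n=0}$, Lemma 4 gives $T'\ge\zeta$. With $F=(4e)^{-n}w_n^{-\theta/4}\mathbb I_{w_n>0}$, summing over $n\ge1$ gives

$$\mathbb E\{(4e)^{-T'}w_{T'}^{-\theta/4}\}\le3(3m)^{\theta/2}.$$

We may assume $\mathbb E\{T'\}<\infty$. By Jensen's inequality,

$$\theta\,\mathbb E\{\ln(1/w_{T'})\}\le4\ln(4e)\,\mathbb E\{T'\}+4\ln3+2\theta\ln(3m).$$

Finally, $K\le\mathbb E\{T'+\theta\ln(1/w_{T'})\}$ by definition, and $4\ln(4e)<9.55$. □

### 5.2 Laws with finite support

Lemma 5 loses a constant factor because the direction $u$ depends on all the draws. To avoid this loss, we read the direction from the output instead. When the support is finite, there are few candidates.

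**Lemma 6.** *Let $\sigma$ be admissible and supported on at most $R$ points. For every integer $n\ge1$ and every $0<\delta\le\min(1/2,1/\theta)$,*

$$\mathbb E\{\Lambda\wedge n\}\le(1+\delta)\,\mathbb E\{T'\wedge n\}+\frac{\ln(4nR^d)}\delta+1+\theta\ln\big(d(n+2\theta+1)\big).$$

*Proof.* Let $\mathcal U$ contain one unit normal for each linear hyperplane spanned by points of the support. For $d=1$ take $\mathcal U=\{1\}$. Then $|\mathcal U|\le R^d$. Define

$$S(z)=n\wedge\max_{u\in\mathcal U}\ \theta\ln^+\frac1{|\langle u,z\rangle|}.$$

We bound the mean of $S$ under $\pi_\sigma$ from below using Lemma 2, and from above using the sampler.

*Lower bound.* Since $g_k\to0$, there is a basis $M$ of largest absolute determinant among all the $g_k$. By Cramer's rule, every $g_k$ has coordinates in $[-1,1]$ in this basis. Let $u$ be the longest row of $M^{-1}$, normalized to length one. It is orthogonal to $d-1$ columns of $M$, so $u$ or $-u$ lies in $\mathcal U$. By (2),

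$$|\langle u,g_k\rangle|\le1/\rho(M)\le d\,\omega\qquad\text{for all }k.$$

Also $|\langle u,g_k\rangle|\le h_k$. Put $s=e^{-(\Lambda\wedge n)/\theta}\ge\omega$. The vector $X$ of Lemma 2 then satisfies

$$|\langle u,X\rangle|\le d\,s\,J,\qquad\text{where } J=1+\sum_k\min(1,h_k/s).$$

Hence $S(X)\ge\Lambda\wedge n-\theta\ln(dJ)$. The terms of $J$ up to the stopping time $\Lambda\wedge n$ have expected sum at most $\theta+n$. By the strong Markov property, the later terms have expected sum $\theta$. Jensen's inequality gives

$$\mathbb E\{S(X)\}\ge\mathbb E\{\Lambda\wedge n\}-\theta\ln\big(d(n+2\theta+1)\big).\tag{7}$$

*Upper bound.* Fix $u\in\mathcal U$. The admissible law $\sigma'=(1-\delta)\sigma+\delta\Delta_u$ is obtained by replacing each draw from $\sigma$ by $u$ with probability $\delta$. Keeping only the runs in which nothing is replaced,

$$\mathbb E\{(1-\delta)^{T'}\mathbb I_{X'\in B}\}\le\pi_{\sigma'}(B),$$

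where the expectation is under $\sigma$. For $B=\{z:|\langle u,z\rangle|\le e^{-j/\theta}\}$, facts (P1) and (P2) bound the right side by $(2e^{-j/\theta})^{\delta\theta}\le2e^{-\delta j}$. Summing over $\mathcal U$,

$$\mathbb E\{(1-\delta)^{T'}\mathbb I_{S(X')\ge j}\}\le2R^de^{-\delta j},\qquad1\le j\le n.$$

Therefore $\mathbb E\{(1-\delta)^{T'}e^{\delta\lfloor S(X')\rfloor}\}\le1+2nR^d$. On $\{T'>n\}$ we have $(1-\delta)^ne^{\delta\lfloor S(X')\rfloor}\le1$, so

$$\mathbb E\{(1-\delta)^{T'\wedge n}e^{\delta\lfloor S(X')\rfloor}\}\le2+2nR^d\le4nR^d.$$

By Jensen's inequality and $-\ln(1-\delta)\le\delta(1+\delta)$,

$$\mathbb E\{S(X')\}\le1+(1+\delta)\,\mathbb E\{T'\wedge n\}+\delta^{-1}\ln(4nR^d).\tag{8}$$

Since $X$ and $X'$ have the same law, (7) and (8) prove the lemma. □

### 5.3 General laws

**Theorem 3.** *Let $d\ge1$ and $\theta>0$, and let $\sigma$ be admissible. Then $\mathrm{opt}(\sigma)\ge\mathbb E\{\zeta\}\ge d$, and the number of draws $T$ of the algorithm of Section 4.4 satisfies*

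$$\mathbb E\{T\}\le11\,\mathrm{opt}(\sigma)+7+4\theta\ln(6\lceil\theta\rceil).\tag{9}$$

*Moreover, both $\mathbb E\{T\}$ and $L(\sigma)$ differ from $\mathrm{opt}(\sigma)$ by at most*

$$C_\theta\sqrt{d\,\mathrm{opt}(\sigma)\,\ln(2\,\mathrm{opt}(\sigma))}.\tag{10}$$

*Proof.* Take an exact sampler with $t=\mathbb E\{T'\}<\infty$ on $\sigma$. Lemma 5 gives $t\ge\mathbb E\{\zeta\}\ge d$. Together with Theorem 2, it also gives

$$\mathbb E\{T\}\le10.55\,t+6.4+\theta\ln(666\,d\,m^3).$$

Now $\theta\ln d\le\theta\ln\theta+d/e\le\theta\ln m+0.37\,t$, and $666<6^4$. Taking the infimum over samplers proves (9).

For (10), the main step is to show that

$$L(\sigma)\le t+C_\theta\sqrt{d\,t\ln(2t)}.\tag{11}$$

Put $n=\lceil K(\sigma)^2+t\rceil$ and $R=\lceil(n+\theta)^3\rceil$. Let $\hat\sigma$ be the empirical law of $R$ independent draws from $\sigma$. We apply Lemma 6 to $\hat\sigma$ and average over $\hat\sigma$. This creates three errors.

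- *Truncation.* By Lemma 3 and Markov's inequality, $L-\mathbb E\{\Lambda\wedge n\}\le K^2/n\le1$ under $\sigma$.
- *Degeneracy.* The law $\hat\sigma$ fails to be admissible with probability $\mathbb P\{\zeta>R\}\le t/R$. On this event we set $\Lambda=\infty$ and still let $T'$ count the requested draws. The inequality of Lemma 6 then holds once $n$ is added to its right side. On average this costs at most $nt/R\le1$.
- *Repeated labels.* Draw from $\hat\sigma$ by choosing uniform labels in $\{1,\dots,R\}$. Replacing each repeated label by a new draw from $\sigma$ gives an independent sequence with law $\sigma$. The first $k$ terms of the two sequences differ with probability at most $k(k-1)/(2R)$. Now $T'\wedge n$ depends only on the first $n$ draws and on the sampler's own randomness. The variable $\Lambda\wedge n$ depends only on the weights and on the first $N(n)$ draws, where $N(n)$ is Poisson with mean $n+\theta$. So each of the two expectations changes by at most $n(n+\theta)^2/(2R)\le1/2$.

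Altogether, for $0<\delta\le\min(1/2,1/\theta)$,

$$L(\sigma)\le(1+\delta)\,t+5+\frac{\ln(4nR^d)}\delta+\theta\ln\big(d(n+2\theta+1)\big).$$

By Lemma 5 we have $K\le C_\theta t$ and $d\le t$. So $n\le C_\theta t^2$ and $R\le C_\theta t^6$, and

$$L(\sigma)\le(1+\delta)\,t+C_\theta\,\frac{d\ln(2t)}\delta.$$

If $\delta=\sqrt{d\ln(2t)/t}$ lies in the allowed range, this choice gives (11). Otherwise $t\le C_\theta\sqrt{d\,t\ln(2t)}$, and (11) follows from $L\le K\le C_\theta t$.

Finally, let $t$ decrease to $\mathrm{opt}(\sigma)$ in (11). Theorem 2 gives $\mathrm{opt}(\sigma)\le\mathbb E\{T\}\le L(\sigma)+2+\theta\ln(74dm)$, and the last two terms are absorbed by (10). This proves both remaining claims. □

Every law used for comparison in this section is carried by finitely many draws and unit vectors. So when $\sigma$ lives on the sphere, Theorem 3 also holds against samplers that are required to be exact only for admissible laws on the sphere.

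## 6 Particular types of increments

### 6.1 Well-spread laws

The error (10) is of smaller order than $\mathrm{opt}$ when $\mathrm{opt}/(d\ln2d)\to\infty$. Many natural laws have a smaller cost, and for them the bound $T'\ge\zeta$ is already sharp.

**Corollary 1.** *Suppose that $|W|\le1$ and that $\mathbb P\{|\langle u,W\rangle|\le s\}\le as$ for all unit vectors $u$ and all $s>0$. Then*

$$d\le\mathrm{opt}(\sigma)\le\mathbb E\{T\}\le d+2+\theta\ln(202\,a\,d^3m).$$

*Proof.* Linear hyperplanes have probability zero, so $M=(W_1,\dots,W_d)$ is almost surely a basis. For each row $r_j$ of $M^{-1}$, the number $1/|r_j|$ is the distance from $W_j$ to the span of the other columns. Hence $\mathbb P\{\rho(M)>y\}\le ad/y$, and $\mathbb E\{\ln\rho(M)\}\le1+\ln(ad)$. By (2), $K\le d+\theta\ln(e\,a\,d^2)$. Now apply Theorems 2 and 3. □

The uniform law on the sphere satisfies the hypothesis with $a=\sqrt d$.

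A similar argument applies when $\sigma$ is uniform on the standard basis. There $\zeta$ is the coupon collector's time and $w_\zeta=d^{-1/2}$, so $K\le\mathbb E\{\zeta\}+\frac\theta2\ln d$. For fixed $\theta$, both $\mathrm{opt}(\sigma)$ and $\mathbb E\{T\}$ equal $d\sum_{k\le d}1/k+O(\ln2d)$.

For arbitrary laws with $\mathrm{opt}=O(d\ln d)$ we have proved only a constant factor. We do not know whether the ratio tends to $1$ there as $d\to\infty$.

### 6.2 Increments without a known bound

The assumption that a bound on $|W|$ is known cannot be removed.

**Corollary 2.** *Fix $d$, $\theta$ and an admissible $\sigma$. Among samplers that are exact for all spanning laws on the ball of radius $b$, the least expected number of draws on $\sigma$ is $(1+o(1))\,\theta\ln b$ as $b\to\infty$. A sampler that is exact for all compactly supported spanning laws has an infinite expected number of draws on every one of them.*

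*Proof.* Dividing the draws and the output by $b$ reduces the first problem to that of the law of $W/b$ on the unit ball. This divides $\omega$ by $b$, so it adds $\theta\ln b$ to $L$, and (10) gives the first claim. A sampler as in the second claim is a competitor for every $b$. Rescale the given law into the unit ball and let $b\to\infty$. □
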